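# An elementary proof of information consistency and shrinkage control for the sceptical Bayes factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sceptical Bayes factor of Pawel and Held measures how well a replication study confirms an original finding. Its theoretical justification is that it has an explicit success region, rules out arbitrarily strong shrinkage of the effect estimate, and is information consistent. The existing derivation of these properties uses a case distinction for the success region, and the Lambert $W$ function and its asymptotic expansion for the limits. Consistency has been derived only for studies of equal precision. We give a short proof of all three properties that needs only elementary inequalities. The idea is to test whether a conveniently chosen sceptical prior leads to success, without solving for the optimal one. The proof applies to every variance ratio and replaces the asymptotic expansion by finite sample bounds.

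## 1 Introduction

A replication study should count as successful only if both studies speak against the null hypothesis and their effect estimates are reasonably close. Reverse-Bayes methods (Good, 1950; Matthews, 2001) address both requirements by finding a prior under which the original result would be unconvincing. Held (2020) confronted such a prior with replication data using tail probabilities. Pawel and Held (2022) used Bayes factors instead, which led to the *sceptical Bayes factor*.

Pawel and Held do not label any statement as a theorem. Their main mathematical result, in Section 3 of their paper, has three parts:

- Success at a given level corresponds to an explicit region for the ratio $d$ of the two effect estimates.
- The smallest successful positive $d$ stays away from zero when either the replication sample size or the original evidence grows. Thus there is no *shrinkage paradox*.
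- The method is *information consistent*. For equally precise studies, the sceptical Bayes factor tends to zero at an explicit exponential rate as the original evidence grows, provided that $d>\sqrt2-1$ or $d<-\sqrt2-1$.

Their derivation solves two transcendental equations with the Lambert $W$ function, selects the relevant branches, and applies an expansion from Corless et al. (1996) to each solution. The second equation is solved only for equal precision. The success region is described in three separate cases.

Later work builds on these results or studies a different limit. Pawel et al. (2023) use the success region for sample size planning, and remark that it is harder to derive than those of competing methods. Ly and Wagenmakers (2022) and Consonni and Egidi (2025) show that the underlying comparison of two priors is inconsistent when only the replication grows. We know of no other proof of the three properties above.

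Here we prove all three without solving either transcendental equation. Consistency follows from evaluating the success condition at one fixed prior variance. The shrinkage bounds, and the sharpness of the consistency threshold, follow from the inequality $e^g>(1+g)\max\{1,g\}$. Writing the success region in terms of $1/d$ merges its three cases into one.

Section 2 recalls the method and establishes the basic inequality. Section 3 states and proves the result. Section 4 applies it to data from a replication project, and Section 5 closes with a discussion. The appendices relate our formulas to the original ones and are not needed for the proof.

### Notation and assumptions

We use the setting of Pawel and Held (2022), and refer to the numbering in the arXiv version of their paper dated 23 August 2021. The original and replication estimates $\hat\theta_o\ne0$ and $\hat\theta_r$ are normally distributed with known variances $\sigma_o^2$ and $\sigma_r^2$. We write

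$$z_o=\hat\theta_o/\sigma_o,\qquad c=\sigma_o^2/\sigma_r^2,\qquad d=\hat\theta_r/\hat\theta_o .$$

A Bayes factor $\mathrm{BF}_{1:2}$ is the marginal likelihood under $H_1$ divided by that under $H_2$. Levels $\gamma$ lie in $(0,1)$, and smaller levels are more demanding.

## 2 Replication success in terms of the prior variance

### 2.1 Data from the original study

The null hypothesis $H_0\colon\theta=0$ is compared with the sceptical prior $H_{\mathrm S}\colon\theta\sim\mathrm N(0,g\sigma_o^2)$. Under these hypotheses $\hat\theta_o$ is distributed as $\mathrm N(0,\sigma_o^2)$ and $\mathrm N(0,(1+g)\sigma_o^2)$. With the usual shrinkage factor $t=g/(1+g)$ of a $g$-prior (Liang et al., 2008), the ratio of the two densities gives

$$L_o(g):=-2\log \mathrm{BF}_{0:\mathrm S}(g)=z_o^2\,t-\log(1+g). \tag{1}$$

We call $g$ *admissible* if $0<g\le z_o^2-1$. Since $L_o(0)=0$ and $L_o'(g)=(z_o^2-1-g)/(1+g)^2$, the function $L_o$ is positive and strictly increasing on the admissible range. The equation $\mathrm{BF}_{0:\mathrm S}(g_\gamma)=\gamma$ therefore matches the admissible variances one-to-one with the levels $\gamma\in[\mathrm{minBF}_o,1)$, where $\mathrm{minBF}_o=\mathrm{BF}_{0:\mathrm S}(z_o^2-1)$. At other levels, or if $z_o^2\le1$, success is impossible by definition.

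### 2.2 Data from the replication study

The sceptical prior is next compared with the advocacy prior $H_{\mathrm A}\colon\theta\sim\mathrm N(\hat\theta_o,\sigma_o^2)$. The predictive distributions of $\hat\theta_r$ are $\mathrm N(0,\sigma_r^2+g\sigma_o^2)$ and $\mathrm N(\hat\theta_o,\sigma_r^2+\sigma_o^2)$, so

$$L_r(g):=-2\log\mathrm{BF}_{\mathrm S:\mathrm A}(g)=z_o^2D(g)-\log v, \tag{2}$$

where

$$v=\frac{1+c}{1+cg},\qquad D(g)=\frac{d^2}{1/c+g}-\frac{(1-d)^2}{1/c+1}=\frac{vd^2-(1-d)^2}{1+1/c}.$$

The function $D$ is non-increasing. Moreover, $1/v$ is a weighted mean of $1$ and $g$, with weight $1/(1+c)$ on $1$. Both $1$ and $g$ exceed $t$, so for $g>0$

$$\max\{t,\,1/(1+c)\}<1/v\le\max\{1,g\}. \tag{3}$$

### 2.3 The sceptical Bayes factor

*Replication success at level $\gamma$* means that $\mathrm{BF}_{\mathrm S:\mathrm A}(g_\gamma)\le\gamma$. The sceptical Bayes factor $\mathrm{BF}_{\mathrm S}$ is the infimum of these levels, and it does not exist if there are none.

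Accordingly, we call an admissible $g$ *successful* if $L_r(g)\ge L_o(g)$, that is, if

$$z_o^2D(g)\ge L_o(g)+\log v. \tag{4}$$

The successful variances form a closed subset of $(0,z_o^2-1]$. If there are any, there is a largest one $g_{\mathrm S}$, and

$$\mathrm{BF}_{\mathrm S}=\mathrm{BF}_{0:\mathrm S}(g_{\mathrm S})\le \mathrm{BF}_{0:\mathrm S}(g)\quad\text{for every successful } g. \tag{5}$$

The basic observation is that *the right-hand side of (4) is always positive*. For $g>0$ we have $e^g>1+g$, and also

$$e^g-g(1+g)\ge1-\frac{g^2}2+\frac{g^3}6=\frac13+\frac{(g-2)^2(g+1)}6>0 .$$

Hence $e^g>(1+g)\max\{1,g\}$. For admissible $g$ we have $z_o^2t\ge g$, so (1) and (3) yield

$$L_o(g)\ge g-\log(1+g)>\log\max\{1,g\}\ge-\log v. \tag{6}$$

Success therefore forces $D(g)>0$. In words, the replication estimate must be fewer predictive standard deviations away from the advocate's prediction than from the sceptic's.

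## 3 Properties

Box 1 states the result. Its three parts are proved in the following three subsections.

> **Box 1: Theorem.**
>
> **(a) Success region.** Let $z_o^2>1$ and $\gamma\in[\mathrm{minBF}_o,1)$. Evaluate $v$ at $g=g_\gamma$ and put
> $$k=\frac{(1+1/c)(\log v-2\log\gamma)}{z_o^2},\qquad \Delta=1+(1+k)(v-1).$$
> Then $k>0$, and there is replication success at level $\gamma$ if and only if $d\neq0$ and
> $$\Big(\frac{1+k}{d}-1\Big)^2\le\Delta. \tag{7}$$
> The region is empty if $\Delta<0$. Otherwise its smallest positive element is $d_{\min}=(1+k)/(1+\sqrt\Delta)$.
>
> **(b) No shrinkage paradox.** If $\mathrm{BF}_{\mathrm S}\le\gamma$, and in particular if there is success at level $\gamma$, then $d\ne0$ and
> $$\Big|\frac1d-1\Big|<\min\Big\{\sqrt{1+c},\ \frac{|z_o|}{\sqrt{-2\log\gamma}}\Big\}. \tag{8}$$
> For fixed $c$ and $\gamma$, $d_{\min}\to1/(1+\sqrt{1+c})$ as $z_o^2\to\infty$. For fixed $z_o$ and $\gamma$, and as long as it exists, $d_{\min}$ converges as $c\to\infty$ to the positive value obtained by setting $1/c=0$ and $v=1/g_\gamma$ in (a).
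>
> **(c) Information consistency.** If $cd^2+2d\le1$, then $\mathrm{BF}_{\mathrm S}$ does not exist for any $z_o$. If $cd^2+2d>1$, the equation $\rho=D(\rho/(1-\rho))$ has a unique solution $\rho\in(0,1)$. Whenever $z_o^2>\max\{1/(1-\rho),\ \log(1+c)/\rho\}$, the sceptical Bayes factor then exists and
> $$\frac1{z_o^2}\,e^{-\rho z_o^2/2}\le\mathrm{BF}_{\mathrm S}\le\sqrt{\frac{1+c}{1-\rho}}\;e^{-\rho z_o^2/2}. \tag{9}$$
> For $c=1$ the condition is $d>\sqrt2-1$ or $d<-\sqrt2-1$, and
> $$\rho=\frac{d^2+2d-1}{2(1+d^2)}.$$

### 3.1 The success region

Since $L_o(g_\gamma)=-2\log\gamma$, condition (4) reads

$$vd^2-(1-d)^2\ge k,$$

and $k>0$ by (6). The value $d=0$ fails this condition. For $d\ne0$, division by $d^2$ turns it into

$$\frac{1+k}{d^2}-\frac2d\le v-1 .$$

Multiplying by $1+k$ and adding one gives (7). If $\Delta\ge0$, the largest permitted value of $(1+k)/d$ is $1+\sqrt\Delta$, which gives $d_{\min}$. This proves (a). ∎

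Passing to the reciprocal is a standard device for quadratic inequalities, familiar from confidence sets for ratios (Fieller, 1954). It removes the case distinction because the leading coefficient $1+k$ is always positive. Appendix A translates (7) into the three cases of Pawel and Held.

### 3.2 The shrinkage paradox

Suppose that $\mathrm{BF}_{\mathrm S}\le\gamma$ and take $g=g_{\mathrm S}$. By (4) and (6) we have $vd^2>(1-d)^2$, so $d\ne0$ and $|1/d-1|<\sqrt v$. By (1) and (5) we have $-2\log\gamma\le L_o(g)<z_o^2t$. Hence (3) gives

$$v<1+c\qquad\text{and}\qquad v<\frac1t<\frac{z_o^2}{-2\log\gamma},$$

which is (8).

The first bound in (8) does not involve $z_o$, and the second does not involve $c$. A successful positive $d$ is therefore bounded away from zero when either quantity varies alone. This excludes both forms of the shrinkage paradox.

The exact limits follow by continuity. As $c\to\infty$, the variance $g_\gamma$ does not change, $v\to1/g_\gamma$, and $k$ has a finite non-negative limit. This gives the stated positive limit of $d_{\min}$.

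As $z_o^2\to\infty$, every fixed $\varepsilon>0$ is eventually admissible with $L_o(\varepsilon)>-2\log\gamma$, and then $g_\gamma<\varepsilon$. Thus $g_\gamma\to0$, so that $v\to1+c$, $k\to0$ and $\Delta\to1+c$. Hence $d_{\min}\to1/(1+\sqrt{1+c})$. This proves (b). ∎

### 3.3 Information consistency

Everything depends on the sign of

$$D(0)=\frac{cd^2+2d-1}{1+1/c}.$$

If $D(0)\le0$, then $D(g)\le0$ for all $g$, and by (6) no variance is successful.

Now let $D(0)>0$. Using (1), we rewrite the success condition (4) as

$$z_o^2\{t-D(g)\}\le\log\frac{1+g}{v}. \tag{10}$$

Fix a small $g>0$ with $t<D(g)$. As $z_o^2\to\infty$, the left-hand side of (10) tends to $-\infty$ while the right-hand side stays constant. So $g$ is eventually successful, and

$$\mathrm{BF}_{\mathrm S}\le\mathrm{BF}_{0:\mathrm S}(g)=\sqrt{1+g}\;e^{-z_o^2t/2}\longrightarrow0 .$$

This already proves consistency, with its exact threshold.

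For the rate, we use $t$ in place of $g=t/(1-t)$ to index the variances. The admissible range is $0<t\le1-1/z_o^2$. By (3), on this range

$$-\log(1+c)\le\log\frac{1+g}v\le2\log z_o^2. \tag{11}$$

The continuous function $F(t)=t-D(t/(1-t))$ is negative at $0$ and positive near $1$. Because $D$ is non-increasing, $F(t')-F(t)\ge t'-t$ whenever $t'\ge t$. In particular, $F$ has a unique zero $\rho\in(0,1)$.

Put $t_1=\rho-\log(1+c)/z_o^2$, which is admissible under the assumption on $z_o^2$ in (c). Then $z_o^2F(t_1)\le-\log(1+c)$, so $t_1$ is successful by (10) and (11). Conversely, every successful $t\ge\rho$ satisfies $z_o^2(t-\rho)\le z_o^2F(t)\le2\log z_o^2$. The largest successful value $t_{\mathrm S}$ therefore obeys

$$\rho-\frac{\log(1+c)}{z_o^2}\le t_{\mathrm S}\le\rho+\frac{2\log z_o^2}{z_o^2}. \tag{12}$$

By (1) and (5),

$$\mathrm{BF}_{\mathrm S}=(1-t_{\mathrm S})^{-1/2}e^{-z_o^2t_{\mathrm S}/2}\le(1-t_1)^{-1/2}e^{-z_o^2t_1/2}. \tag{13}$$

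The equality in (13) and the upper bound in (12) give the lower bound in (9). The inequality in (13) and $t_1<\rho$ give the upper bound in (9).

Finally, for $c=1$ the function $F(t)=t-d^2(1-t)+(1-d)^2/2$ is linear, and its zero is the stated $\rho$. This proves (c). ∎

For $c=1$ we have $1/(1-\rho)=(1+d^2)/\{1+(1-d)^2/2\}$. Inserting (12) into the equality in (13) thus reproduces expansion (16) of Pawel and Held, including its prefactor and its error terms.

The conclusion carries over to random estimates. Let $\hat\theta_i\sim\mathrm N(\theta_i,\sigma_i^2)$ for $i\in\{o,r\}$, with $\theta_o\ne0$, and let both variances tend to zero with $c\to c_*\in(0,\infty)$. Then $z_o^2\to\infty$ and $d\to d_*=\theta_r/\theta_o$ in probability. The root $\rho$ is continuous in $(c,d)$, because $F$ is jointly continuous and strictly increasing in $t$.

If $c_*d_*^2+2d_*>1$, it follows from (9) that $\mathrm{BF}_{\mathrm S}$ exists with probability tending to one, and that

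$$\mathrm{BF}_{\mathrm S}\to0\qquad\text{and}\qquad\frac{-2\log\mathrm{BF}_{\mathrm S}}{z_o^2}\to\rho(c_*,d_*)$$

in probability. A common non-zero effect, $d_*=1$, meets the condition for every $c_*$. If $c_*d_*^2+2d_*<1$, the probability that $\mathrm{BF}_{\mathrm S}$ exists tends to zero.

## 4 Application

Table 1 of Pawel and Held (2022) covers 21 study pairs from the Social Sciences Replication Project (Camerer et al., 2018). For eight of them no sceptical Bayes factor exists. The table below evaluates the criterion in (c) for these eight, using the rounded values of $c$ and $d$ reported there.

| Original study | $c$ | $d$ | $cd^2+2d$ |
|---|---:|---:|---:|
| Rand et al. (2012) | 6.27 | 0.18 | 0.56 |
| Ackerman et al. (2010) | 11.69 | 0.23 | 1.08 |
| Sparrow et al. (2011) | 3.50 | 0.13 | 0.32 |
| Shah et al. (2012) | 11.62 | −0.05 | −0.07 |
| Kidd and Castano (2013) | 8.57 | −0.10 | −0.11 |
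| Gervais and Norenzayan (2012) | 9.78 | −0.12 | −0.10 |
| Lee and Schwarz (2010) | 7.65 | −0.11 | −0.13 |
| Ramirez and Beilock (2011) | 4.47 | −0.09 | −0.14 |

In seven cases the last column is below one, so $c$ and $d$ alone rule out success at every level. Only the Ackerman et al. pair could have succeeded with the same $c$ and $d$, had the original $z$-value been large enough.

## 5 Discussion

The three properties of the sceptical Bayes factor follow from its definition, the monotonicity of $L_o$ and $D$, and inequality (6). Because the sceptical Bayes factor is an infimum, any successful prior variance bounds it from above. This is why no closed form is needed, and why equal precision plays no role.

The method, condition (10), the success region, the two limits of $d_{\min}$ and the case $c=1$ of the consistency result are due to Pawel and Held (2022). Studying success through $d_{\min}$ goes back to Held et al. (2022). Besides the shorter proof, we add the bounds (8) and (9), consistency for $c\neq1$, and the exact condition on $c$ and $d$ under which the sceptical Bayes factor can exist.

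Two limitations remain. First, no positive lower bound on $d_{\min}$ holds uniformly in both $z_o$ and $c$, since $1/(1+\sqrt{1+c})\to0$ as $c\to\infty$. Second, like the original results, the theorem concerns the normal model with the untruncated advocacy prior. Non-normal likelihoods would need a separate argument.

## Appendix A: The three shapes of the success region

Write $g=g_\gamma$. Since $\Delta-1=(1+k)(v-1)$ has the sign of $1-g$, condition (7) describes the following sets.

- If $g<1$, it gives the two half-lines $d\ge d_{\min}$ and $d\le(1+k)/(1-\sqrt\Delta)<0$.
- If $g=1$, it gives the half-line $d\ge(1+k)/2$, where $k=(1+1/c)\{1/2-\log(2)/z_o^2\}$.
- If $g>1$, it gives the interval $d_{\min}\le d\le(1+k)/(1-\sqrt\Delta)$ when $\Delta\ge0$, and the empty set otherwise.

For $g\ne1$ the endpoints equal $(1\mp\sqrt\Delta)/(1-v)$. In our notation, the constants in equation (10) of Pawel and Held are

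$$M=\frac1{1-v},\qquad B=\frac{v-1}{1+1/c},\qquad A=\frac{k}{1+1/c}+\frac1{1-g}=\frac{\Delta}{(v-1)(1+1/c)}.$$

Thus $A/B=\Delta/(1-v)^2$, and our endpoints are their $M\pm\sqrt{A/B}$. Because (4) is not strict, the endpoints belong to the region also when $g<1$.

## Appendix B: Success at a fixed level and the event $\mathrm{BF}_{\mathrm S}\le\gamma$

Pawel and Held identify success at level $\gamma$ with $\mathrm{BF}_{\mathrm S}\le\gamma$. The first always implies the second, but the converse can fail, which is why Box 1 distinguishes them. For $c=1$, $z_o^2=3/2$ and $d=0.7$,

$$L_r(g)-L_o(g)=\frac{2.235}{1+g}-1.5675+\log\frac{(1+g)^2}2 .$$

This is about $0.040$ at $g=1/2$ and about $-0.038$ at $g=1/10$. Hence $\mathrm{BF}_{\mathrm S}=\mathrm{minBF}_o\approx0.954$, yet there is no success at the level $\mathrm{BF}_{0:\mathrm S}(1/10)\approx0.980$.

The converse does hold for all $\gamma\le0.3$. Suppose that $\mathrm{BF}_{\mathrm S}\le\gamma\le0.3$ and let $g=g_{\mathrm S}$. If $g\le4$, then by (3)

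$$L_o(g)+\log v\ge2\log(10/3)-\log4>1 .$$

If $g>4$, then by (3) and (6)

$$L_o(g)+\log v\ge g-\log\{g(1+g)\}>4-\log20>1 .$$

In both cases (4) gives $z_o^2d^2>1/c+g$. Therefore

$$L_r'(x)=\frac{1/c+x-z_o^2d^2}{(1/c+x)^2}<0\qquad\text{for }0\le x\le g .$$

Since $g_\gamma\le g$, we obtain $L_r(g_\gamma)\ge L_r(g)\ge L_o(g)\ge L_o(g_\gamma)$, which is success at level $\gamma$.

## Appendix C: Closed forms

The two closed forms of Pawel and Held remain useful for computation, and we recall their substitutions for completeness. With $q=-z_o^2/(1+g)\le-1$, the equation $L_o(g)=-2\log\gamma$ becomes $qe^q=-z_o^2e^{-z_o^2}/\gamma^2$. So $g_\gamma=-z_o^2/q-1$, with $q$ given by the lower branch of the Lambert $W$ function.

If $c=1$ and $g_{\mathrm S}<z_o^2-1$, then (10) holds with equality at $g_{\mathrm S}$ by continuity. With $w=-z_o^2(1+d^2)/\{2(1+g_{\mathrm S})\}$, this equality reads

$$we^w=-\frac{z_o^2(1+d^2)}{2\sqrt2}\exp\Big[-\frac{z_o^2}2\Big\{1+\frac{(1-d)^2}2\Big\}\Big].$$

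Substituting $1+g_{\mathrm S}=-z_o^2(1+d^2)/(2w)$ into (5) gives their equation (7).
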